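# Lower Bounds and Exact Rates for Clustering Sobolev Densities at the First Split

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rates for estimating the first split level of a density, and its two clusters, over Sobolev balls in $W^{s,p}(\mathbb R^d)$ with $d\ge2$, integer $s$ and $p<\infty$. Put $\alpha=s-d/p$. We assume that the clusters have a fixed minimal height and diameter, and that the flatness exponent $\theta\le1$ satisfies $\theta(\alpha+1/p)<d-1$. No estimator is uniformly consistent if $\alpha<0$. The rate for the level is $(\log n)^{-1/p}$ if $\alpha=0$, $n^{-\alpha/(2\alpha+d)}$ if $0<\alpha<2$, and $(\log n/n)^{\alpha/(2\alpha+d)}$ if $\alpha\ge2$. The rate for the clusters is its $\theta$-th power. It is polynomially slower than the rate for level set estimation, even if the split level is known. For $0\le\alpha<1$, a pruned version of DBSCAN attains both rates.

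## 1 Introduction

DBSCAN (Ester et al., 1996) keeps the sample points whose $\delta$-balls contain many other sample points, and links kept points that are close to each other. For a sample from a density $h$, the resulting groups estimate the connected components of a set $\{h\ge\rho\}$, which are the clusters of Hartigan (1975). Building on Steinwart (2011), Sriperumbudur and Steinwart (2012) showed that a pruned DBSCAN finds the lowest level $\rho^*$ at which this set splits. If $h$ is $\alpha$-Hölder with $\alpha\le1$ and has flatness exponent $\theta$ at $\rho^*$, their clusters have error $n^{-\alpha\theta/(2\alpha+d)}$ up to logarithmic factors.

This is the rate of Rigollet and Vert (2009) for estimating a single prescribed level set. Sriperumbudur and Steinwart stress the coincidence, because clustering involves two further tasks: finding the level, and deciding what is connected to what. We ask how far their rate can be improved, and whether these two tasks are really free.

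To answer this, we measure smoothness in $L^p$. For a density in $W^{s,p}(\mathbb R^d)$, let $\alpha:=s-d/p$ and

$$
r_n:=\begin{cases}
1, & \alpha<0,\\
(\log n)^{-1/p}, & \alpha=0,\\
n^{-\alpha/(2\alpha+d)}, & 0<\alpha<2,\\
(\log n/n)^{\alpha/(2\alpha+d)}, & \alpha\ge2.
\end{cases}\tag{1}
$$

We consider $d\ge2$, integer $s$, finite $p$, and clusters whose height and diameter exceed a fixed, known constant. For $\theta\le1$ with $\theta(\alpha+1/p)<d-1$, we prove that the minimax rate is $r_n$ for $\rho^*$ and $r_n^\theta$ for the clusters. This has three consequences.

First, neither task is free. Each of them alone forces the rate $r_n^\theta$, while level set estimation is polynomially faster. For example, let $p=2$, $\theta=1$ and $s=\lceil d/2\rceil$. If $\rho^*$ is known, then $\{h>\rho^*\}$ can be estimated at rate $n^{-1/5}$ in every dimension. Dividing this set into its two components has the exact rate $n^{-1/(2d+2)}$ for odd $d$, and $(\log n)^{-1/2}$ for even $d$.

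Second, for $0<\alpha<1$ our densities are $\alpha$-Hölder and have $d/p$ further derivatives in $L^p$. These derivatives do not improve the exponent of Sriperumbudur and Steinwart, but they remove all of its logarithmic factors.

Third, their consistency theorem needs a known modulus of continuity. On the Sobolev scale this requirement can be dropped on the critical line $sp=d$, where the class has no common modulus. Below this line uniform consistency is impossible.

The closest earlier lower bounds concern cluster trees. Chaudhuri and Dasgupta (2010) and Chaudhuri et al. (2014) cut a tube at an unknown position. Wang et al. (2019) show that, over Hölder classes, the cluster tree has the rates of sup-norm density estimation. Such bounds do not transfer to the smaller Sobolev classes. In the other direction, arguments based on the sup-norm give its familiar rate $(\log n/n)^{\alpha/(2\alpha+d)}$ for $\alpha>0$ (see Nemirovski, 1985; Donoho et al., 1996) and give nothing for $\alpha=0$. Our rate is strictly faster for all $0\le\alpha<2$. The case $\alpha\ge2$ uses these known ideas, and we include it to locate the point at which the logarithm appears.

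Steinwart (2015) and Steinwart et al. (2023) replace continuity by thickness and separation conditions. Henneuse (2024a,b) estimates persistence diagrams without sup-norm consistency, under geometric conditions on the set of discontinuities. We assume no conditions of this kind. That $L^p$-smoothness helps in plain set estimation is known from classification (Binev et al., 2014). We are not aware of earlier minimax rates for the first split over Sobolev classes.

Our upper bounds adapt two classical tools. For $\alpha=0$ we use the selection of good spheres behind the Courant–Lebesgue lemma (Courant, 1950; Gehring, 1962). For $0<\alpha<2$ we use Peierls' path counting (Grimmett, 1999). Percolation was applied to clustering already by Hartigan (1981) and Penrose (1995). The new point is that large estimation errors change connectivity only where $h$ is far from affine, and a Sobolev density with $\alpha<2$ has few such places.

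Section 2 fixes the model and collects the analytic and topological tools. Section 3 describes and analyzes the algorithm. Section 4 proves the lower bounds and the matching rates.

## 2 Preliminaries: Sobolev spaces, separation, and clusters

Throughout, $d\ge2$ and $s\ge1$ are integers, $1\le p<\infty$, and $0<\theta\le1$. We write $\mu$ for Lebesgue measure, $|\cdot|$ for the Euclidean norm, and $B(x,r)$ for closed balls. The sample $D=(x_1,\dots,x_n)$ is i.i.d. from a distribution $P$ with density $h$. Constants $c,C>0$, and the meaning of "large $n$", depend only on the parameters of the class defined below, unless stated otherwise.

**Sobolev spaces.** Let $h$ be continuous with $\|h\|_{W^{s,p}(\mathbb R^d)}\le L$. We use three consequences of the Sobolev embeddings (Adams and Fournier, 2003).

(a₁) Let $\alpha>0$, $j:=\lfloor\alpha\rfloor+1$ and $q:=d/(j-\alpha)$. Then $\|\nabla^jh\|_q\le C$, and the functions $h$ are uniformly equicontinuous. On every cube $Q$ of side $r$, some polynomial of degree at most $\lfloor\alpha\rfloor$ is uniformly within $Cr^\alpha\|\nabla^jh\|_{L^q(Q)}$ of $h$.

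(a₂) Let $\alpha=0$ and $\Omega(x,r):=\{y:r/2<|y-x|<4r\}$. Then $\|\nabla h\|_d\le C$, and for every $x$,
$$\sum_{i\ge0}\|\nabla h\|_{L^d(\Omega(x,2^{-i}))}^p\le C .$$

(a₃) If $g$ is continuous and in $W^{1,d}$ on $\{r<|y-x|<2r\}$, then on some sphere about $x$ of radius in $(r,2r)$ we have $|g|\le C(r^{-1}\|g\|_d+\|\nabla g\|_d)$. The norms are taken over this annulus.

The last part of (a₁) is the Bramble–Hilbert lemma (Brenner and Scott, 2008, Chapter 4). Fact (a₃) follows from Fubini's theorem and Morrey's inequality on the $(d-1)$-sphere. For (a₂), the scaled embedding on an annulus gives
$$\|\nabla h\|_{L^d(\Omega(x,r))}\le C\sum_{k=1}^sr^{k-s}\|\nabla^kh\|_{L^p(\Omega(x,r))}.$$
So the sum in (a₂) is at most $C\sum_{k=1}^s\int|y-x|^{(k-s)p}|\nabla^kh|^p\,dy$. Hardy's inequality states that $\int|y|^{-a}|g|^p\le C\int|y|^{p-a}|\nabla g|^p$ for $a<d$. Since $(s-1)p<d$, iterating it bounds every term by $C\|\nabla^sh\|_p^p$.

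**Separation.** A *continuum* is a nonempty compact connected set. A compact set $S$ *separates* $a$ from $b$ if these points lie in different components of $\mathbb R^d\setminus S$.

(b₁) If $a,b$ lie in different components of a compact set $F$, then some continuum in $\mathbb R^d\setminus F$ separates them.

(b₂) Suppose that $S$ separates $a$ from $b$, that $\varphi:S\to\mathbb R^d$ is continuous, and that no segment $[y,\varphi(y)]$ contains $a$ or $b$. Then $\varphi(S)$ separates $a$ from $b$.

(b₃) If $S$ separates $a$ from $b$, then $\operatorname{conv}S$ contains $a$ or $b$.

For (b₁), split $F$ into disjoint compact sets $F_1\ni a$ and $F_2\ni b$. For small $z>0$, the points at distance exactly $z$ from $F_1$ avoid $F$ and separate $a$ from $b$. By the Phragmén–Brouwer property (Wilder, 1949, Chapter II), a compact set that separates two points of $\mathbb R^d$ has a component that does so.

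For (b₂), recall Borsuk's criterion: $S$ separates $a$ from $b$ if and only if $y\mapsto(y-a)/|y-a|$ and $y\mapsto(y-b)/|y-b|$ are not homotopic as maps from $S$ to the unit sphere (Hurewicz and Wallman, 1941, Chapter VI). If they were homotopic on $\varphi(S)$, then moving along the segments would make them homotopic on $S$. Finally, (b₃) holds because the complement of a compact convex set is connected for $d\ge2$.

**Clusters.** Write $M_\rho:=\{h\ge\rho\}$.

**Definition 2.1.** *For $\gamma,L>0$, the class $\mathcal H$ consists of the continuous densities $h$ on $\mathbb R^d$ that vanish outside $[-4,4]^d$, satisfy $\|h\|_\infty\le L$ and $\|h\|_{W^{s,p}}\le L$, and have a level $\rho^*\ge\gamma$ with the following properties:*

*(c₁) $M_\rho$ is connected for $0<\rho\le\rho^*$.*

*(c₂) For $\rho^*<\rho\le\rho^*+\gamma$, the set $M_\rho$ has exactly two components $A_{\rho,1},A_{\rho,2}$. They have diameter at least $\gamma$, and $A_{\rho,i}\supset A_{\rho^*+\gamma,i}$.*

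*(c₃) $\mu(\{|h-\rho^*|\le z\})\le Lz^\theta$ for $0<z\le\gamma/2$.*

*The clusters of $h$ are $A_i^*:=\bigcup_{\rho\in(\rho^*,\rho^*+\gamma]}A_{\rho,i}$, $i=1,2$.*

This is a uniform version of the model of Sriperumbudur and Steinwart (2012), with $\rho^{**}=\rho^*+\gamma$. Condition (c₃) is due to Polonik (1995). For $\alpha>0$, the diameter condition follows from equicontinuity after decreasing $\gamma$. We keep $\gamma$ fixed, whereas their finite sample bound also allows $\rho^{**}-\rho^*$ to shrink with $n$.

The clusters partition $\{h>\rho^*\}$. For two pairs of sets, let $\Delta(B,A)$ be the minimum of $\mu(B_1\triangle A_1)+\mu(B_2\triangle A_2)$ over the two numberings. This is a pseudo-metric. Splitting the range of $|h-\rho^*|$ dyadically and using (c₃) gives, for $0<\varepsilon\le1$,

$$\int_{[-5,5]^d}\min\Big\{1,\frac{\varepsilon^2}{|h-\rho^*|^2}\Big\}\,d\mu\le C\varepsilon^\theta.\tag{2}$$

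## 3 The Clustering Algorithm

In this section $\alpha\ge0$ and $h\in\mathcal H$. We take $\delta:=n^{-1/(4d)}$ if $\alpha=0$, and $\delta:=r_n^{1/\alpha}$ otherwise. The moving window estimator and its mean are
$$\bar h_D(x):=\frac{\#\{i:x_i\in B(x,\delta)\}}{n\,\mu(B(x,\delta))},\qquad\bar h_P(x):=\frac{P(B(x,\delta))}{\mu(B(x,\delta))}.$$
Balls form a VC class. Hence, for $N$ independent points from any distribution $P'$ and any $m\ge1$,

$$\mathbb E\sup_{\text{balls }B}|\#(B)-NP'(B)|^m\le C_mN^{m/2},\tag{3}$$

where $\#(B)$ counts the points in $B$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

The algorithm receives a compactly supported, upper semicontinuous function $u$.

- For $0\le\alpha<1$, let $u(x):=\max\{\bar h_D(x_i):|x_i-x|\le\delta\}$, with $\max\emptyset:=0$. For $\rho>0$, the set $\{u\ge\rho\}$ is then the union of the $\delta$-balls around DBSCAN's core points, as in Sriperumbudur and Steinwart (2012).
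- For $1\le\alpha<2$, let $u:=\bar h_D$.
- For $\alpha\ge2$, let $u$ be a kernel estimator with bandwidth $\delta$. Its kernel is Lipschitz, has compact support, and reproduces polynomials of degree at most $\lfloor\alpha\rfloor$.

In the first two cases,

$$\text{for every }x\text{ there is a }y\in B(x,\delta)\text{ with }u(x)=\bar h_D(y).\tag{4}$$

If $B(x,\delta)$ contains no sample point, take $y=x$.

We call a continuum *large* if its diameter is at least $\gamma$.

> **Algorithm 1.** Estimate the first split level and its clusters
>
> **Require:** the function $u$ and the constant $\gamma$.
>
> 1. Visit the levels $\rho=\gamma/2,\ \gamma/2+1/n,\ \gamma/2+2/n,\dots$ up to $\max u$.
> 2. Call a component of $\{u\ge\rho\}$ *persistent* if it contains a large component of $\{u\ge\rho+\gamma/2\}$.
> 3. At the first level with at least two persistent components, **return** this level $\hat\rho$ and these components.

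Step 2 combines the pruning by height of Steinwart (2011) with a pruning by size, in the spirit of Stuetzle (2003). For $\alpha<1$, it only requires components and diameters of unions of equal balls, so the algorithm runs in polynomial time.

Our analysis replaces uniform closeness of $u$ and $h$ by closeness on spheres.

**Definition 3.1.** *We call $u$ an $(\eta,E)$-approximation of $h$ if every point lies in an open ball $U$ of diameter less than $\gamma$ for which there is a number $\lambda_U$ such that:*

*i) $|h-\lambda_U|\le\eta/2$ and $|u-\lambda_U|\le\eta/2$ on $\partial U$;*

*ii) either $U\subset E$, or $|u-\lambda_U|\le\eta/2$ on all of $U$.*

If $\|u-h\|_\infty\le\eta/4$, then $u$ is an $(\eta,\emptyset)$-approximation, because $h$ is continuous. The following lemma builds detours from the spheres.

**Lemma 3.2.** *Let $u$ be an $(\eta,E)$-approximation of $h$. Let $\Gamma$ be a large continuum contained in $\{h\ge\lambda\}$ or in $\{u\ge\lambda\}$. Then there is a large continuum $\Gamma'\subset\{\min(u,h)\ge\lambda-\eta\}$ that meets every large continuum meeting $\Gamma$. Moreover, $\Gamma\setminus E$ lies in the component of $\{u\ge\lambda-\eta\}$ containing $\Gamma'$.*

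*Proof.* Cover $\Gamma$ by finitely many balls from Definition 3.1, each meeting $\Gamma$ and none contained in another. Let $\Gamma'$ be the union of their boundaries. A large continuum that meets one of the balls $U$ also meets $\partial U$, which proves the intersection property. Applied to $\Gamma$ itself, this gives $\lambda_U\ge\lambda-\eta/2$. So $\min(u,h)\ge\lambda-\eta$ on $\Gamma'$.

Since $d\ge2$, spheres are connected, and two overlapping balls that are not nested have intersecting boundaries. As $\Gamma$ is connected, so is $\Gamma'$. It is large because $\Gamma\subset\operatorname{conv}\Gamma'$. Finally, a point of $\Gamma\setminus E$ lies in a ball $U\not\subset E$, and $u\ge\lambda-\eta$ on $\overline U$. □

**Theorem 3.3.** *Let $u$ be an $(\eta,E)$-approximation of $h\in\mathcal H$, where $1/n\le\eta\le\gamma/10$. Then there are large continua $K_i\subset A_{\rho^*+\gamma-\eta,i}$, $i=1,2$, such that:*

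*i) Algorithm 1 returns exactly two components $B_1\supset K_1$ and $B_2\supset K_2$, and $K_1\cup K_2$ lies in a single component of $\{u\ge\hat\rho-1/n\}$.*

*ii) $\rho^*-\eta<\hat\rho\le\rho^*+2\eta$.*

*iii) $A_{\rho^*+3\eta,i}\setminus E\subset B_i$.*

*iv) $\Delta(B,A^*)\le C\eta^\theta+2\mu(E)+\mu(\{u-h>\eta\})$.*

*Proof.* Primes denote the continua of Lemma 3.2. Put $K_i:=(A_{\rho^*+\gamma,i})'$. It meets $A_{\rho^*+\gamma,i}$, and $\min(u,h)\ge\rho^*+\gamma-\eta$ on it. Hence $K_i\subset A_{\rho^*+\gamma-\eta,i}$.

Fix $\rho\in[\gamma/2,\rho^*+2\eta]$, and let $B_{\rho,i}$ be the component of $\{u\ge\rho\}$ containing $K_i$. It is persistent, since $\rho+\gamma/2\le\rho^*+\gamma-\eta$.

There are no other persistent components. To see this, let a component $\tilde B$ contain a large continuum $K\subset\{u\ge\rho+\gamma/2\}$. Then $K'$ meets $K$, and $\min(u,h)\ge\rho+\eta$ on $K'$. So $K'\subset\tilde B$, and $K'$ lies in a component $\Gamma$ of $M_{\rho+\eta}$. By (c₁) and (c₂), $\Gamma$ contains some $K_i$. The continuum $\Gamma'\subset\{u\ge\rho\}$ meets both $K'$ and $K_i$, so $\tilde B=B_{\rho,i}$.

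If $\rho\le\rho^*-\eta$, then $(M_{\rho+\eta})'$ meets $K_1$ and $K_2$, so $B_{\rho,1}=B_{\rho,2}$. Conversely, if $B_{\rho,1}=B_{\rho,2}$, then $(B_{\rho,1})'\subset M_{\rho-\eta}$ meets $K_1$ and $K_2$, which forces $\rho\le\rho^*+\eta$. The visited levels start below $\rho^*-\eta$ and have spacing at most $\eta$. This proves i) and ii). Part iii) is Lemma 3.2 applied to $A_{\rho^*+3\eta,i}\supset K_i$.

For iv), define
$$W:=\bigcup_i(A_i^*\setminus B_i),\qquad V:=\{u\ge\hat\rho\}\cap\{h\le\rho^*\}.$$
We have $B_1\setminus A_1^*\subset(B_1\cap V)\cup(A_2^*\setminus B_2)$, and likewise for $B_2$. Therefore

$$\Delta(B,A^*)\le2\mu(W)+\mu(V).\tag{5}$$

By iii), $W\subset\{|h-\rho^*|\le3\eta\}\cup E$. By ii), $V\subset\{|h-\rho^*|\le2\eta\}\cup\{u-h>\eta\}$. Now apply (c₃). □

On the critical line, DBSCAN's function $u$ need not be uniformly close to $h$. It is nevertheless an approximation in the above sense.

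**Lemma 3.4.** *Let $\alpha=0$. With probability tending to one uniformly over $\mathcal H$, the function $u$ is an $(\eta,E)$-approximation of $h$, where $\eta=Cr_n$ and $\mu(E)+\mu(\{u-h>\eta\})\le n^{-c}$.*

*Proof.* By (3), $\mathbb E\|\bar h_D-\bar h_P\|_\infty\le Cn^{-1/4}$. So we may assume $\|\bar h_D-\bar h_P\|_\infty\le r_n$. For a number $\lambda$, let $g_\lambda(y)$ be $2^d$ times the average of $|h-\lambda|$ over $B(y,2\delta)$. By (4),

$$|u-\lambda|\le r_n+g_\lambda.\tag{6}$$

Fix $x$ and $r\ge4\delta$. Let $\Omega$ be either $\Omega(x,r)$ or $B(x,4r)$, and let $\lambda$ be the mean of $h$ over $\Omega$. Both domains are connected and contain the $2\delta$-neighborhood of $\{r<|y-x|<2r\}$. Poincaré's inequality gives $\|h-\lambda\|_{L^d(\Omega)}\le Cr\|\nabla h\|_{L^d(\Omega)}$. Averaging commutes with derivatives and does not increase $L^d$-norms. So (a₃) yields a sphere about $x$, of radius in $(r,2r)$, on which

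$$|h-\lambda|+g_\lambda\le C\|\nabla h\|_{L^d(\Omega)}.\tag{7}$$

Let $E_0:=\{x:\|\nabla h\|_{L^d(B(x,16\delta))}>r_n\}$, and let $E$ be its $2\sqrt\delta$-neighborhood.

If $x\notin E_0$, take $r=4\delta$ and $\Omega=B(x,16\delta)$. By (6) and (7), the ball $U$ bounded by our sphere satisfies Definition 3.1 i) with $\eta=Cr_n$. It also satisfies ii), since Hölder's inequality gives $g_\lambda\le C\delta^{-1}\|h-\lambda\|_{L^d(\Omega)}\le Cr_n$ throughout $U$.

If $x\in E_0$, consider the dyadic radii $r\in[4\delta,\sqrt\delta]$. There are at least $c\log n$ of them. By (a₂), one of them has $\|\nabla h\|_{L^d(\Omega(x,r))}\le Cr_n$. Again (6) and (7) give i), and now $U\subset E$.

Since $\|\nabla h\|_d\le C$, a $32\delta$-separated subset of $E_0$ has at most $Cr_n^{-d}$ points. Thus $\mu(E)\le Cr_n^{-d}\delta^{d/2}$. Finally, apply (6) at each $y$ with $\lambda=h(y)$. The function $y\mapsto g_{h(y)}(y)$ has $L^d$-norm at most $C\delta\|\nabla h\|_d$. So $\mu(\{u-h>2r_n\})\le C(\delta/r_n)^d$. □

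For the rest of this section let $0<\alpha<2$ and $\varepsilon:=r_n$, so that $\varepsilon=\delta^\alpha=(n\delta^d)^{-1/2}$. With this radius, the error of $u$ is of order $\varepsilon$ at a typical point, but not uniformly. We show that the exceptional places are harmless.

A *cell* is a closed cube of the grid $\delta\mathbb Z^d$. For a cell $Q$, let $mQ$ be the concentric cube of side $m\delta$, and put
$$\xi_Q:=\varepsilon^{-1}\sup_{3Q}|\bar h_D-\bar h_P|.$$
This variable depends only on the sample points in $5Q$. We use (a₁) together with (4) if $\alpha<1$, and together with the fact that ball averages reproduce affine functions if $\alpha\ge1$. In both cases,

$$|u-h|\le(\xi_Q+C_0)\varepsilon\quad\text{on }Q.\tag{8}$$

A cell is *$k$-bad* if $\xi_Q>k$. A *$k$-island* is a component of the union of the $k$-bad cells. Let $H_k$ be the union of the convex hulls of the $k$-islands.

**Lemma 3.5.** *For every sufficiently large fixed $k_0$ and large $n$, there is an event $\mathcal G$ of probability at least $1-C/k_0^2$ such that:*

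*i) On $\mathcal G$, $\|u-h\|_\infty\le\gamma/40$.*

*ii) On $\mathcal G$, every $k$-island $Z$ with $k\ge k_0$ has diameter at most $C\delta\log n$, and $h$ is within $\varepsilon$ of an affine function on $\operatorname{conv}Z$.*

*iii) $P^n(\mathcal G\cap\{x\in H_k\})\le C/k^2$ for all $x$ and all $k\ge k_0$.*

*The constant $C$ does not depend on $k_0$.*

*Proof.* A *chain* is a sequence of distinct cells in which consecutive cells intersect. Let $\ell_n:=\lceil\log n\rceil$. We first show that, for every cell $Q$ and $1\le\ell\le\ell_n$,

$$P^n(\text{a chain of }\ell\text{ cells, all }k\text{-bad, starts at }Q)\le(C_1/k^2)^\ell.\tag{9}$$

Write $\pi_\nu$ for the Poisson probabilities with mean $\nu$, and let $P(U)\le1/2$. Compare the sample restricted to $U$ with the Poisson process of intensity $nP$ restricted to $U$. On configurations with $i$ points, their likelihood ratio is $\pi_{n(1-P(U))}(n-i)/\pi_n(n)$. By Stirling's formula this is bounded by an absolute constant. A union of $\ell_n$ cubes $5Q$ has probability at most $1/2$ for large $n$. For each single chain we may therefore work with the Poisson process, at the cost of a constant factor.

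The number $N$ of points in $5Q$ then has mean $\nu\le C\varepsilon^{-2}$. For balls $B\subset5Q$,
$$|\#(B)-nP(B)|\le|\#(B)-NP(B\mid5Q)|+|N-\nu|.$$
Also, $\xi_Q$ is at most $C\varepsilon$ times the supremum of the left side. Conditioning on $N$ and using (3) gives $\mathbb E\xi_Q^m\le C_m$ for every $m$. By the comparison above, this holds for the original sample as well.

A chain of length $\ell$ contains at least $\ell/5^d$ cells that are congruent modulo $5\delta\mathbb Z^d$. Their variables $\xi_Q$ are independent in the Poisson model. By Markov's inequality with $m=2\cdot5^d$, all of them are $k$-bad with probability at most $(C/k^2)^\ell$. At most $3^{d\ell}$ chains of length $\ell$ start at $Q$, and (9) follows.

Assume $C_1/k_0^2\le e^{-2}$. Let $\mathcal G$ be the event that i) holds, that there is no $k_0$-bad chain of length $\ell_n$, and that the affine approximation in ii) exists for all $k_0$-islands. Only $O(\delta^{-d})$ cells can have $\xi_Q\ne0$. By (8) and the moment bound, the first requirement fails with probability $O(\delta^{-d}\varepsilon^m)$, which tends to zero for large $m$. By (9), the second fails with probability $O(1/n)$.

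For the third, let $Q$ be a cell of an island $Z$, and let $\ell$ be the maximal length of a bad chain starting at $Q$. Then

$$\operatorname{conv}Z\subset(2\ell-1)Q.\tag{10}$$

If no affine function is within $\varepsilon=\delta^\alpha$ of $h$ on $(2\ell-1)Q$, then (a₁) gives
$$\int_{(2\ell-1)Q}|\nabla^jh|^q\,d\mu\ge c\,\ell^{-\alpha q}.$$
These cubes overlap at most $(2\ell)^d$ times, and $\|\nabla^jh\|_q\le C$. So there are at most $C\ell^{\alpha q+d}$ such cells $Q$, *regardless of $n$*. The probability that the second requirement holds and the third fails is thus at most
$$C\sum_{\ell\ge1}\ell^{\alpha q+d}(C_1/k_0^2)^\ell\le C/k_0^2.$$

Every $k$-island with $k\ge k_0$ lies in a $k_0$-island. Together with (10), this gives ii). By (9) and (10), the probability in iii) is at most $\sum_{\ell\ge1}(2\ell)^d(C_1/k^2)^\ell\le C/k^2$. □

The affine approximation lets us move any continuum to the correct side of a level set of $h$.

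**Lemma 3.6.** *Assume $\mathcal G$, let $k\ge k_0$, and put $\eta_k:=(k+C_0+2)\varepsilon$. Let $S\subset\{u\le\lambda\}$ be a continuum that is not contained in a $k$-island. Then there is a continuous map $\varphi:S\to\{h\le\lambda+\eta_k\}$ that fixes the points outside the $k$-islands and maps $S\cap Z$ into $\operatorname{conv}Z$ for every $k$-island $Z$. The same holds with $\{u\ge\lambda\}$ and $\{h\ge\lambda-\eta_k\}$.*

*Proof.* Put $\lambda':=\lambda+(k+C_0)\varepsilon$. A point outside the islands, or on the boundary of one, lies in a cell that is not $k$-bad. At such points of $S$, (8) gives $h\le\lambda'$.

Let $Z$ be an island meeting $S$, and let $g$ be affine with $|h-g|\le\varepsilon$ on $\operatorname{conv}Z$. The set
$$Z^-:=\operatorname{conv}Z\cap\{g\le\lambda'+\varepsilon\}$$
is compact and convex, and $h\le\lambda'+2\varepsilon$ on it. It contains $S\cap\partial Z$, which is nonempty because $S$ is connected and $S\not\subset Z$. On $S\cap Z$, let $\varphi$ be the nearest point projection onto $Z^-$. Outside the islands, let $\varphi$ be the identity. There are finitely many islands, and each projection fixes $S\cap\partial Z$, so $\varphi$ is continuous. Reversing the signs proves the second assertion. □

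## 4 Lower Bounds and Rates

We begin with the lower bounds. Parts ii) and iii) isolate the two tasks by which clustering differs from level set estimation.

**Theorem 4.1.** *Assume $\theta(\alpha+1/p)<d-1$. There are $\gamma_0,L_0,c>0$, depending only on $d,s,p,\theta$, such that the following holds for $\gamma\le\gamma_0$, $L\ge L_0$ and large $n$. For every estimator, each of the events below has probability at least $1/3$ under some $h\in\mathcal H$:*

*i) $|\hat\rho-\rho^*|\ge cr_n$, for estimators of the level;*

*ii) $\mu(\hat A\triangle\{h>\rho^*\})\ge cr_n^\theta$, for estimators of the union of the clusters;*

*iii) $\Delta(B,A^*)\ge cr_n^\theta$, for estimators of the clusters, even if they are told $\rho^*$.*

The assumption holds for every $\theta\le1$ if $s=1$, and also if $d\ge3$ and $\alpha<1$. For arbitrary $s$ and $p$ it holds when $\theta$ is small enough.

In the construction, two peaks are joined by a ridge of constant height. The ridge has a wide middle part with a narrow neck on either side. A tiny cut in one neck lowers the split level and assigns the whole middle part to the opposite peak. For $\alpha<2$, each neck narrows conically towards a single point. For $\alpha\ge2$, an ordinary parabolic ridge is narrow enough along its whole length. The cut can then be hidden in many places, which produces the logarithm.

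*Proof.* **The densities.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\kappa:=(d-1)/\theta\ge1$. Fix smooth even functions $\psi$ and $R$ as follows. On $[0,\infty)$, the function $\psi$ is nonincreasing, equals $1$ on $[0,1/2]$, and vanishes on $[1,\infty)$. The function $R$ equals $1$ on $[0,2]$, increases to $R(3)=2$, decreases to $R(4)=0$, and vanishes afterwards.

Let $\varepsilon:=ar_n$ for a small constant $a\le1/2$. Let $w:=n^{-1/d}$ if $\alpha\le0$, and $w:=r_n^{1/\alpha}$ otherwise. We may assume $w\le1/8$.

If $\alpha<2$, put $\omega(t):=\sqrt{(t^2-1)^2+w^2}$, $\Sigma:=\{1\}$, and
$$G:=\varepsilon\Big(1-\psi\Big(\frac{|y|}{\omega(t)}\Big)\Big),\qquad b_\sigma:=\psi\Big(\frac{t-\sigma}{w}\Big)\psi\Big(\frac{|y|}{\omega(t)}\Big).$$
If $\alpha\ge2$, let $\Sigma\subset[5/4,7/4]$ be $2w$-separated with $|\Sigma|\ge1/(4w)$, and put
$$G:=(1-\psi(t))|y|^2,\qquad b_\sigma:=\psi\Big(\frac{t-\sigma}{w}\Big)\psi\Big(\frac{|y|}{w}\Big).$$
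In both cases $\sigma$ ranges over $\pm\Sigma$, and we add the index $0$ with $b_0:=0$. Define
$$f_\sigma:=R(t)\,\psi(|y|)\,\big(2-|y|^\kappa-G-\varepsilon b_\sigma\big),\qquad I_\sigma:=\int f_\sigma\,d\mu,\qquad h_\sigma:=f_\sigma/I_\sigma.$$

The function $G+\varepsilon b_\sigma$ is nondecreasing in $|y|$. For $\alpha<2$ this is immediate. For $\alpha\ge2$, the radial derivative of $\varepsilon b_\sigma$ is nonzero only where $|y|\ge w/2$ and $G=|y|^2$. There its modulus is at most $a\|\psi'\|_\infty w^{\alpha-1}\le w\le2|y|$, if $a$ is small. Moreover, $0\le G+\varepsilon b_\sigma\le1$ for $|y|\le1$. Hence $0\le f_\sigma\le4$, and $f_\sigma$ is nonincreasing in $|y|$.

On $\{|t|\le1/2,\ |y|\le1/4\}$ we have $f_\sigma=2-|y|^\kappa$, so $c\le I_\sigma\le C$. The support of $b_\sigma$ lies in $\{|t-\sigma|\le w,\ |y|\le4w\}$. Thus $f_\sigma=f_0-\varepsilon b_\sigma$, and $f_0\ge1/2$ on this support.

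**Smoothness.** It suffices to bound the $W^{s,p}$-norms of $|y|^\kappa$, $G$ and $\varepsilon b_\sigma$ on $\{|t|<4,\ |y|<1\}$. Our assumption says $(\kappa-s)p>-(d-1)$, so the first norm is finite. For $\alpha\ge2$, $G$ is a fixed smooth function.

For $\alpha<2$, we have $\omega(t)\asymp w+\big||t|-1\big|$ and $|\omega^{(i)}|\le C\omega^{1-i}$ on $[-4,4]$. So the derivatives of $\psi(|y|/\omega(t))$ up to order $s$ are $O(\omega^{-s})$, and they vanish for $|y|>\omega$. Therefore
$$\big\|\psi(|y|/\omega)\big\|_{W^{s,p}}^p\le C\int_{-4}^4\omega^{d-1-sp}\,dt\le C\int_w^4z^{-1-\alpha p}\,dz\le Cr_n^{-p}.$$
The last integral is of order $1$, $\log n$ or $w^{-\alpha p}$, according to the sign of $\alpha$. These are the first three cases of (1). For all $\alpha$, the same derivative bounds give $\|b_\sigma\|_{W^{s,p}}\le Cw^{-\alpha}\le C/r_n$. Hence $\|h_\sigma\|_{W^{s,p}}\le C$.

**Components.** Since $f_\sigma$ is nonincreasing in $|y|$, the components of $\{f_\sigma\ge\rho\}$, $\rho>0$, correspond to those of its trace on the axis. There
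$$f_0(t,0)=2R(t),\qquad f_\sigma(t,0)=2R(t)-\varepsilon\psi\Big(\frac{t-\sigma}{w}\Big)\quad(\sigma\ne0).$$
So the split level $\lambda$ is $2$ for $f_0$, and $2-\varepsilon$ for the other functions. At all levels in $(\lambda,3]$ there are exactly two components, each containing one of the two intervals of $\{2R\ge3\}$. This gives (c₁) and (c₂).

**Flatness.** Fix $t$ and $z\le1/2$. Suppose that $|f_\sigma-\lambda|\le z$ at two radii $|y|=r$ and $|y|=r'>r$. Then $f_\sigma\ge1$ at $r'$, so $R(t)\psi(r')\ge1/2$. Monotonicity gives $2z\ge(r'^\kappa-r^\kappa)/2$. As $\theta\le1$,
$$r'^{\,d-1}-r^{d-1}=(r'^\kappa)^\theta-(r^\kappa)^\theta\le(4z)^\theta.$$
Integrating over $t$ gives (c₃). Thus all $h_\sigma$ belong to $\mathcal H$, for suitable $\gamma_0$ and $L_0$.

**Distance between the targets.** For $\sigma\ne0$, the integral $I_\sigma=I_0-\varepsilon\int b_\sigma\,d\mu$ does not depend on $\sigma$, and $\int b_\sigma\,d\mu=O(w^d)$. So these densities share the split level $(2-\varepsilon)/I_\sigma$. It differs by at least $c\varepsilon$ from the split level $2/I_0$ of $h_0$.

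The tube $T:=\{|t|\le1/2,\ |y|\le\varepsilon^{1/\kappa}/4\}$ has measure $c\varepsilon^\theta$, and $2-\varepsilon<f_\sigma\le2$ on it. It is therefore disjoint from both clusters of $h_0$. It lies in the left cluster if $\sigma>0$, and in the right cluster if $\sigma<0$. Fixed small balls about $(-3,0)$ and $(3,0)$ always lie in the left and the right cluster, respectively, so renumbering costs at least a constant. Hence the clusters of $h_\sigma$ and $h_{\sigma'}$ have $\Delta$-distance at least $c\varepsilon^\theta$ whenever $\sigma'<0<\sigma$.

**Distance between the distributions.** Let $P_\sigma$ have density $h_\sigma$, and let $\mathbb P_\pm$ be the average of $P_\sigma^n$ over $\sigma\in\Sigma$ and over $\sigma\in-\Sigma$, respectively. For $\sigma\ne0$, put $v_\sigma:=\varepsilon b_\sigma/f_0$. Its mean $m=O(\varepsilon w^d)$ under $P_0$ does not depend on $\sigma$, and $h_\sigma/h_0=(1-v_\sigma)/(1-m)$. Hence
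$$\int\frac{h_\sigma h_{\sigma'}}{h_0}\,d\mu=1+\frac{\operatorname{Cov}_{P_0}(v_\sigma,v_{\sigma'})}{(1-m)^2}.$$
This is at most $1$ for $\sigma\ne\sigma'$, since then $v_\sigma v_{\sigma'}=0$. It is at most $1+C\varepsilon^2w^d$ for $\sigma=\sigma'$. Consequently,
$$\chi^2(\mathbb P_\pm,P_0^n)\le\frac{\exp(Cn\varepsilon^2w^d)-1}{|\Sigma|}.$$
For $\alpha<2$ we have $n\varepsilon^2w^d\le a^2$. For $\alpha\ge2$ we have $n\varepsilon^2w^d=a^2\log n$ and $|\Sigma|\ge n^c$. So the bound is at most $1/9$ for small $a$ and large $n$. Any two of $P_0^n,\mathbb P_+,\mathbb P_-$ are then within total variation distance $1/3$, and every test between two of them has an error probability of at least $1/3$.

An estimate whose error is less than half the distance between the targets identifies the hypothesis. Testing $P_0^n$ against $\mathbb P_+$ gives i) and ii). Testing $\mathbb P_+$ against $\mathbb P_-$, whose components all have the same split level, gives iii). □

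For comparison, we record what is possible when both tasks are absent. The bound is a routine plug-in computation in the style of Audibert and Tsybakov (2007).

**Proposition 4.2.** *Let $\beta:=sp/(p+\theta)$. If $\rho^*$ is known, then some estimator $\hat A$ satisfies, for all $h\in\mathcal H$ and large $n$,*
$$\mathbb E\,\mu(\hat A\triangle\{h>\rho^*\})\le Cn^{-\beta\theta/(2\beta+d)}.$$

We always have $\beta>0$, and $\beta>\alpha$ is equivalent to $\alpha\theta<d$. So this rate is polynomially faster than $r_n^\theta$ whenever Theorem 4.1 applies. For $\alpha\ge0$ we have $\beta\ge d/(p+\theta)$, and the exponent is at least $\theta/(2+p+\theta)$ in every dimension. This gives the example in the introduction.

*Proof.* Let $\hat h$ be a kernel estimator with bandwidth $b:=n^{-1/(2\beta+d)}$. Take a bounded, compactly supported kernel that reproduces polynomials of degree less than $s$. Put $\hat A:=\{\hat h>\rho^*\}$ and $\varepsilon:=b^\beta$. The variance of $\hat h$ is at most $C\varepsilon^2$ everywhere. The bias has $L^p$-norm at most $Cb^s$, so its modulus exceeds $\varepsilon$ on a set of measure at most $Cb^{sp}\varepsilon^{-p}=C\varepsilon^\theta$. Every other point is misclassified with probability at most $C\varepsilon^2/|h-\rho^*|^2$. Now use (2). □

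Finally, we show that the lower bounds are attained.

**Theorem 4.3.** *Let $\alpha\ge0$, $0<\theta\le1$ and $\gamma,L>0$. For every $\tau\in(0,1)$ there is a constant $C_\tau$ such that the following holds for all sufficiently large $n$ and all $h\in\mathcal H$. With probability at least $1-\tau$, Algorithm 1 returns two components, and*
$$|\hat\rho-\rho^*|\le C_\tau r_n,\qquad\Delta(B,A^*)\le C_\tau r_n^\theta.$$

The algorithm uses only $\alpha$ and $\gamma$. For $\alpha<0$, a constant estimator has bounded error. Thus Theorems 4.1 and 4.3 identify $r_n$ and $r_n^\theta$ as the minimax rates in probability, for all parameters covered by Theorem 4.1.

*Proof.* For $\alpha=0$, combine Lemma 3.4 with Theorem 3.3.

For $\alpha\ge2$, the bias of $u$ is at most $C\delta^\alpha$ by (a₁). Apply Bernstein's inequality on a grid of mesh $n^{-3}$, and use the Lipschitz continuity of the kernel between grid points. This bounds $\|u-\mathbb Eu\|_\infty$ by $C\sqrt{\log n/(n\delta^d)}=Cr_n$ with probability tending to one. So Theorem 3.3 applies with $\eta=Cr_n$ and $E=\emptyset$.

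Now let $0<\alpha<2$ and $\varepsilon=r_n$. Choose $k_0$ with $P^n(\mathcal G)\ge1-\tau/2$, and work on $\mathcal G$. Constants may now depend on $\tau$. By Lemma 3.5 i), Theorem 3.3 applies with $\eta=\gamma/10$ and $E=\emptyset$. It gives two returned components with
$$\hat\rho\le\rho^*+0.2\gamma,\qquad K_i\subset A_{\rho^*+0.9\gamma,i},\qquad A_{\rho^*+0.3\gamma,i}\subset B_i.$$
Pick $a_i\in K_i$. By Lemma 3.5 ii) and equicontinuity, every $k$-island $Z$ with $k\ge k_0$ satisfies, for large $n$,

$$a_i\in\operatorname{conv}Z\quad\Longrightarrow\quad\operatorname{conv}Z\subset A_{\rho^*+0.8\gamma,i}\subset B_i.\tag{11}$$

**The level is not too high.** By Theorem 3.3 i), a large component $S$ of $\{u\ge\hat\rho-1/n\}$ contains $a_1$ and $a_2$. Apply Lemma 3.6 with $k=k_0$. The continuum $\varphi(S)$ lies in $\{h\ge\hat\rho-1/n-\eta_{k_0}\}$. By (11), it meets both sets $A_{\rho^*+0.8\gamma,i}$. So (c₂) gives $\hat\rho\le\rho^*+\eta_{k_0}+1/n$.

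**The level is not too low.** Let $F:=\{u\ge\hat\rho\}$ and $k\ge k_0$. We prove the following claim.

*Let $x\in F\setminus B_i$, and suppose that $x=a_{3-i}$ or $x\notin H_k$. Then every connected set containing $x$ and $a_i$ meets $\{h\le\hat\rho+\eta_k\}$.*

By (b₁), some continuum $S\subset\{u<\hat\rho\}$ separates $x$ from $a_i$. A $k$-island that meets $S$ is not contained in $F$. By (11) and the assumption on $x$, its convex hull contains neither $a_i$ nor $x$. By (b₃), $S$ is therefore not contained in an island, and Lemma 3.6 applies. The segments $[y,\varphi(y)]$ avoid $a_i$ and $x$. So by (b₂), the set $\varphi(S)\subset\{h\le\hat\rho+\eta_k\}$ separates these two points. This proves the claim.

Apply the claim with $i=1$, $x=a_2$, $k=k_0$ and the connected set $M_{\rho^*}$. It yields $\rho^*\le\hat\rho+\eta_{k_0}$. Altogether,
$$|\hat\rho-\rho^*|\le C_2\varepsilon,\qquad C_2:=k_0+C_0+3.$$

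**The clusters.** Recall the sets $V$ and $W$ from (5). They are disjoint subsets of $[-5,5]^d$. Fix $x$, and put $k:=|h(x)-\rho^*|/(2\varepsilon)$, which is not random. Suppose that $k>C_2+C_0+2$ and $x\notin H_k$. By (8),
$$|u(x)-h(x)|\le\eta_k<|h(x)-\rho^*|-C_2\varepsilon.$$
We show that $x\notin V\cup W$.

If $h(x)\le\rho^*$, then $u(x)<\hat\rho$, so $x\notin V\cup W$. Otherwise $x\in A_i^*$ for some $i$, and we must show $x\in B_i$. This is already known if $h(x)\ge\rho^*+0.3\gamma$. In the remaining case, $h(x)>\hat\rho+\eta_k$ and $x\in F$. The connected set $A_{h(x),i}$ contains $x$ and $a_i$, and it avoids $\{h\le\hat\rho+\eta_k\}$. The claim therefore gives $x\in B_i$.

By Lemma 3.5 iii), it follows for every $x$ that
$$P^n\big(\mathcal G\cap\{x\in V\cup W\}\big)\le C\min\Big\{1,\frac{\varepsilon^2}{|h(x)-\rho^*|^2}\Big\}.$$
Integrating over $x$ and using (2) and (5) gives $\mathbb E[\mathbf 1_{\mathcal G}\,\Delta(B,A^*)]\le C\varepsilon^\theta$. Markov's inequality completes the proof. □
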